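# Motion Planning for Unit-Ball Robots without Start–Target Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study motion planning for $m$ labeled unit-balls among polyhedral obstacles in $\mathbb{R}^d$, for fixed $d\ge2$. Solomon and Halperin gave a complete algorithm assuming that every start and every target has a *revolving area*: an obstacle-free ball of radius 2 that contains the robot placed there and avoids the robots placed at all other starts and targets. We show that the part of this assumption relating starts to targets is unnecessary. If the starts have revolving areas among themselves, and so do the targets, then a solution exists whenever each robot can reach its target alone. Given single-robot paths of total length $L$, we compute in polynomial time a solution of total length $O(L)$. In the plane, with obstacles of complexity $n$, this is a constant-factor approximation in $O(n^2m+m(m+n)\log(m+n))$ time. We also show, without a bound on the length, that if all starts and targets are at distance at least $11/3$ from the obstacles, then any collision-free start and target placements can be connected whenever each robot can reach its target alone.

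## 1 Introduction

In labeled multi-robot motion planning, each of several robots has to travel from its start to its own target without colliding with the obstacles or with the other robots. The problem is PSPACE-hard already for unit-discs in a polygon with holes [1], so efficient complete algorithms assume some spare room around the starts and targets.

Such assumptions are of two kinds [4]. *Monochromatic* conditions relate two starts or two targets, and say that a placement of the robots is not too crowded. *Bichromatic* conditions relate a start to a target. They exclude natural tasks, such as shifting a formation slightly or rotating it in place, however roomy the formation is. This paper is about removing them.

### 1.1 Previous Work

Solomon and Halperin [8] introduced revolving areas and gave a complete algorithm in $\mathbb{R}^d$. The robots travel one after the other, and the resting robots give way inside their areas. In the plane the algorithm takes $O(n^2m+m(m+n)\log(m+n))$ time and produces total length $O(L+nm+m^2)$, where $L$ is the total length of the single-robot shortest paths. Agarwal, Geft, Halperin and Taylor [3] improved the planar bound to $O(L)$. Both papers impose the same condition on bichromatic pairs as on monochromatic ones.

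Farhana, Filtser and Goldshtein [6] recently gave an $O(m)$-approximation for labeled discs when all $2m$ positions are at distance at least 2 from each other and from the obstacles. They leave open what distance from the obstacles suffices when starts may overlap targets.

More is known in the *unlabeled* case, where any robot may take any target [2,4,6,9]. For discs in a simple polygon with monochromatic separation 4, Banyassady et al. [4] proved that bichromatic separation 3 is needed in general, and that none is needed if the free space is connected. Without obstacles, Turpin, Michael and Kumar [10] showed that monochromatic separation $2\sqrt2$ suffices.

### 1.2 Contribution

We require the revolving area of a start to avoid only the obstacles and the other starts, and likewise for targets. Under this assumption we give a complete algorithm in every fixed dimension, with total length $O(L)$ for any initial paths of total length $L$ (Theorem 1). This weakens the hypothesis of the main theorem of [8] and removes the additive term from its length bound. In the plane we obtain a constant-factor approximation, as in [3], for this larger class of instances and within the running time of [8] (Theorem 2).

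The labeled algorithms above pass through placements in which some robots are at their starts and the rest are at their targets. In our setting such a placement need not be collision-free. We instead use a maximum matching between nearby starts and targets to find one intermediate placement in which robots can travel far. We reach and leave it by short straight moves. These are possible because the points *halfway* between the robots and the centers of their areas are always $2\sqrt2$ apart.

We also drop all separation between the robots, beyond the absence of collisions within each placement, assuming distance at least $11/3$ from the obstacles (Theorem 3). This gives a finite upper bound for the question of [6], even for labeled robots and in every fixed dimension.

**Remark.** The radius 2 of the revolving areas cannot be reduced: two robots cannot pass each other in a tube contained in a cylinder of radius less than 2 (see also [6]). Our generality has a price. Unlike in [3,8], a robot may visit several revolving areas before it reaches its target. Our constants are large and depend on $d$. The hypothesis of the labeled result of [6] is incomparable with each of ours.

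## 2 Algorithmic Framework

### 2.1 Preliminaries and Assumptions

Robots are open unit-balls, and the position of a robot is its center. The *clearance* $\mathrm{cl}(x)$ of a point is its distance from the obstacles. A point or path is *free* if it lies in $\mathcal F=\{x:\mathrm{cl}(x)\ge1\}$. Paths consist of finitely many algebraic arcs of constant description complexity, and $|\beta|$ is the length of a path $\beta$.

Robot $i$ has start $s_i$ and target $t_i$. We call these $2m$ objects *terminals*, of two *types*, and regard them as distinct even when a start and a target coincide.

**Definition 1.** An instance has *monochromatic revolving areas* if every terminal $z$ has a *center* $c_z$ such that $\|z-c_z\|\le1$, $\mathrm{cl}(c_z)\ge2$, and $\|c_z-y\|\ge3$ for every other terminal $y$ **of the same type**.

The assumption of [3,8] is the same with the last four words deleted. The *core* of $z$ is the closed unit-ball around $c_z$. For $\theta\in[0,1]$ put $z(\theta)=(1-\theta)z+\theta c_z$, so that $\mathrm{cl}(z(\theta))\ge1+\theta$. The *midpoint* of $z$ is $\bar z=z(1/2)$.

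A set is *$\delta$-separated* if its points are pairwise at distance at least $\delta$. By a packing argument, a 2-separated set has $O(|\beta|+1)$ points within any constant distance of a path $\beta$. A 2-separated set is *sparse* if each of its points has at most one other point, its *mate*, within distance $2.05$.

**Lemma 1.** *Let $y,z$ be distinct terminals of the same type.*

*(a) $\|y(\theta)-z(\theta')\|\ge2+|\theta-\theta'|$, and the core of $z$ is at distance at least 2 from $y$.*

*(b) $\|\bar y-\bar z\|\ge2\sqrt2$.*

*(c) The terminals of one type form a sparse set, and so do their centers.*

*Proof.* (a) We have $\|y(\theta)-z(\theta')\|\ge\|c_y-z\|-(1-\theta)-\theta'\ge2+\theta-\theta'$, and symmetrically. The second claim follows from $\|c_z-y\|\ge3$.

(b) The vectors $a=c_y-z$ and $b=y-c_z$ have norm at least 3. Also $a+b=2(\bar y-\bar z)$ and $\|a-b\|\le2$. The parallelogram law gives $\|a+b\|^2\ge36-4=32$.

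(c) Both sets are 2-separated by (a). Let $o$ be $z$ or $c_z$, and let $o'$ be the other of the two. Let $w$ be another point of the set containing $o$, with $\|w-o\|\le2.05$. Put $u=o-o'$ and $v=w-o$. Then $\|u+v\|\ge3$, so
$$\|v-2u\|^2=3\|v\|^2+6\|u\|^2-2\|u+v\|^2\le3(2.05)^2-12<1 .$$
Two such points $w$ would be less than 2 apart. ∎

We check straight moves with the following lemma. For two robots moving simultaneously at constant velocities, we apply it to their relative position, with $r=0$.

**Lemma 2.** *Let $A,B,\delta\ge0$. If $\|r-p\|^2\ge\delta^2+A^2$, $\|r-q\|^2\ge\delta^2+B^2$ and $\|p-q\|\le A+B$, then the segment $pq$ is at distance at least $\delta$ from $r$.*

*Proof.* For $x=(1-\lambda)p+\lambda q$ with $\lambda\in[0,1]$,
$$\|r-x\|^2=(1-\lambda)\|r-p\|^2+\lambda\|r-q\|^2-\lambda(1-\lambda)\|p-q\|^2\ge\delta^2+\big((1-\lambda)A-\lambda B\big)^2 .\qquad∎$$

### 2.2 Algorithm Overview

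We begin with a free path $\gamma_i$ from $s_i$ to $t_i$ for each $i$, and put $L=\sum_i|\gamma_i|$. From these we construct an unlabeled motion of total length $O(L)$. Before executing it, we permute the robots among the starts so that each will arrive at its own target.

Section 2.3 shows how resting robots give way. Section 2.4 uses this to swap two robots and to move a vacancy. Section 2.5 handles starts and targets that are close to each other, and Section 2.6 assembles the algorithm.

### 2.3 Retraction

Let $0<h\le1$, and let $X$ be a finite 2-separated set of *anchors*, each holding a robot and having clearance at least $1+h$. For $a\in X$ and $x\ne a$ define
$$n_a(x)=\frac{a-x}{\|a-x\|},\qquad \rho_a(x)=a+\varphi_a(x)\,n_a(x).$$
If $X$ is not sparse, we take $\varphi_a\equiv h$. If $X$ is sparse, let $r_a(x)$ be the distance from $x$ to the nearer of $a$ and its mate (if any), and take
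$$\varphi_a(x)=\max\Big\{0,\ \min\Big\{h,\ h-\frac{r_a(x)-5}{100}\Big\}\Big\}.$$
In both cases $\varphi_a(x)=h$ when $\|a-x\|\le5$. In the sparse case $\varphi_a(x)=0$ when $\|a-x\|\ge108$.

Radial retraction, and the fact that equal radial displacements do not decrease distances, are due to [8]. The idea of also retracting robots that are not themselves in the way appears in [6].

**Lemma 3.** *(a) For every point $x$ and every $t\in[0,1]$, the points $a+t\varphi_a(x)n_a(x)$, for $a\in X\setminus\{x\}$, are free and 2-separated.*

*(b) Let $\beta$ be a free path that stays at distance at least $2-h$ from $X$ and begins at distance at least 2 from $X$. An additional robot can traverse $\beta$ so that, when it is at $x$, the robot of each anchor $a$ is at $\rho_a(x)$. If $\beta$ ends at distance at least 2 from $X$, these robots can then return to their anchors. If $X$ is sparse, the total length of the motion is $O(|\beta|+1)$.*

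*Proof.* (a) The points are free because $\varphi_a\le h$. For two anchors $a,b$ at distance $D$,
$$(a-b)\cdot(n_a-n_b)=(\|a-x\|+\|b-x\|)(1-n_a\cdot n_b)\ge0 .$$
So displacing both by the same amount leaves them at least $D$ apart, and their actual distance is at least $D-|\varphi_a-\varphi_b|$. If $\varphi_a=\varphi_b$ we are done. Otherwise $X$ is sparse and $a,b$ are not mates. Then $D>2.05$ and $|r_a-r_b|\le D+2.05\le2D$, so the distance is at least $0.98D>2$.

(b) With the additional robot at the first point of $\beta$, increase $t$ from 0 to 1. This moves the other robots away from it. During the traversal, $\|\rho_a(x)-x\|=\|a-x\|+\varphi_a(x)\ge2$. At the end, decrease $t$ to 0 if required. In the sparse case only $O(1)$ robots are displaced at any time, and during the traversal each moves at $O(1)$ times the speed of $x$. ∎

### 2.4 Swaps and Relays

**Lemma 4 (swap).** *Let $X$ be a 2-separated set of occupied anchors of clearance at least 2, and let $\beta$ be a free path between distinct $a,b\in X$. The robots at $a$ and $b$ can be exchanged, with all other robots returning to their anchors. If $X$ is sparse, the total length is $O(|\beta|)$.*

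*Proof.* We first modify $\beta$ as in [8]. When it first enters the open unit-ball around an anchor other than $a,b$, we replace the portion up to its last exit from that ball by a shortest arc on the bounding sphere. These open balls are disjoint and their closures are free. So the new path is free, avoids them, and has length at most $\frac\pi2|\beta|$. We stop it at its first point $b+u$ with $\|u\|=1$.

Move the robot of $a$ along this path, using Lemma 3 for $X\setminus\{a\}$ with $h=1$. The robot of $b$ ends at $b-u$. Now hold these two robots still, and let the robot of every other anchor $w$ follow $\rho_w(x)$ for $x=b+tu$, as $t$ decreases from 1 to 0.

For $t>0$ we have $\rho_b(x)=b-u$, so by Lemma 3(a) only collisions with the robot at $b+u$ need checking. If $\|w-b\|\ge4$ there are none. Otherwise $\varphi_w(x)=1$, and hence
$$\|\rho_w(x)-(b+u)\|\ge\|w-x\|+1-(1-t)\ge2 .$$

At $t=0$ all the other robots are at distance at least 3 from $b$. Rotate the pair by a half-turn around $b$, and then run the motion preceding the half-turn backwards. The length bound follows as in Lemma 3, since $|\beta|\ge2$. ∎

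**Corollary 1.** *Assume Definition 1, let all starts be occupied, and let $\beta$ be a free path between two starts. Their robots can be exchanged by a motion of total length $O(|\beta|)$ that returns all other robots to their places.*

*Proof.* Extend $\beta$ to the two centers and make the detours above around the centers of all other starts. Let $X$ be the set of start centers within distance 3 of the resulting path. Move the corresponding $O(|\beta|)$ robots to their centers, which is safe by Lemma 1(a). Apply Lemma 4 to the sparse set $X$, and then move the robots back from the centers.

A robot left at its start is more than 2 away from the path. All other motion takes place in the cores of other starts, which is safe by Lemma 1(a). ∎

Moving a vacancy needs less clearance, because a robot that blocks the way can take over the trip. This device is standard for unlabeled robots [2,9], and the constants $2/3$ and $5/3$ below also occur in [6].

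**Lemma 5 (relay).** *Let $X$ be a 2-separated set of anchors of clearance at least $5/3$, all occupied except $q$. Let $\beta$ be a free path from another anchor $p$ to $q$. There is a motion after which all anchors except $p$ are occupied. At any time one robot is within distance 3 of $\beta$, and each of the others is within distance $2/3$ of an anchor. If $X$ is sparse, the total length is $O(|\beta|)$.*

*Proof.* Let $E_a$ be the closed ball of radius $4/3$ around $a$. Join the anchors whose balls meet $\beta$ by two kinds of *links*:

- If $E_a$ meets $E_b$, the segment $ab$ is a link.
- If a maximal portion of $\beta$ outside all the balls leads from $E_a$ to $E_b$, then this portion, extended by radii to $a$ and $b$, is a link.

Apply Lemma 2 with $A=B=4/3$ to segments $ab$, and with $A=4/3$, $B=0$ to radii. Taking $\delta=1$ shows that links are free. Taking $\delta=4/3$ shows that a link stays at least $4/3$ away from all anchors other than its ends. Every link lies within distance $8/3$ of $\beta$.

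The balls and the outside portions cover $\beta$, so there is a chain of links through distinct anchors $p=a_0,\dots,a_k=q$. For $j=k-1,\dots,0$, move the robot at $a_j$ to $a_{j+1}$, using Lemma 3 for $X\setminus\{a_j,a_{j+1}\}$ with $h=2/3$. The links have total length at most $|\beta|+8k/3$, and $k=O(|\beta|)$. ∎

### 2.5 Sliding along a Matching

We use the decomposition from the standard proof of König's theorem. Let $M$ be a maximum matching in a bipartite graph with sides $P,Q$, and let $U_P,U_Q$ be the unmatched vertices. There are partitions $P=P_1\cup P_2\cup U_P$ and $Q=Q_1\cup Q_2\cup U_Q$ such that

$$M\text{ matches }P_1\text{ to }Q_1\text{ and }P_2\text{ to }Q_2,\text{ and no edge joins }P_2\cup U_P\text{ to }Q_1\cup U_Q.\tag{1}$$

Indeed, take $P_1$ and $Q_1$ to be the matched vertices reachable from $U_Q$ by alternating paths.

The next lemma concerns only collisions between robots. Its base case is the simultaneous straight-line motion of [10]. Bottleneck assignments were used to order robots, under stronger separation, in [11].

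**Lemma 6.** *Let each of $P,Q$ be a $2\sqrt2$-separated set. Let $H$ be a bipartite graph with sides $P,Q$ whose edges have length at most 3, and which contains every pair at distance at most $\sqrt5$. Suppose that $H$ has a perfect matching between $P'\subseteq P$ and $Q'\subseteq Q$. Let $Z$ be a 2-separated set of other vertices with no edge to $P'\cup Q'$. Then robots on $P'$ can be moved onto $Q'$, each along a single edge of $H$, without colliding with each other or with robots resting on $Z$.*

*Proof.* List the edges as $e_1,\dots,e_N$ by nondecreasing length. Let $H_k$ consist of the first $k$ edges, and let $k_0$ be the number of edges shorter than 2. We prove by induction on $k\ge k_0$ that the conclusion holds whenever the matching lies in $H_k$ and $Z$ has no edge of $H_k$ to $P'\cup Q'$.

For $k=k_0$, move all robots simultaneously along the matching. The relative position of two moving robots has norm at least $2\sqrt2$ at both ends and changes by less than 4. So Lemma 2 applies with $\delta=A=B=2$. A resting robot is at least $2\sqrt2$ away from the end of a matching edge on its own side, and at least 2 away from the other end. So Lemma 2 applies with $\delta=A=2$ and $B=0$.

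Let $k>k_0$. If $P'$ and $Q'$ have a perfect matching in $H_{k-1}$, we use induction. Otherwise the matching contains $e_k=pq$, whose length $\ell$ is in $[2,3]$. Deleting this edge leaves a maximum matching of $H_{k-1}$ on $P'\cup Q'$. Take the decomposition (1) of this graph, with $U_P=\{p\}$ and $U_Q=\{q\}$, and perform three steps.

1. Move $P_1$ onto $Q_1$, with robots resting on $Z\cup P_2\cup\{p\}$.
2. Move $p$ to $q$, with robots resting on $Z\cup P_2\cup Q_1$.
3. Move $P_2$ onto $Q_2$, with robots resting on $Z\cup Q_1\cup\{q\}$.

Steps 1 and 3 are possible by (1) and induction. In Step 2, a resting robot is at least $2\sqrt2$ away from the end of $pq$ on its own side. It is not adjacent in $H_{k-1}$ to the other end, so it is at least $\min\{\ell,\sqrt5\}$ away from that end. Take $\delta=A=2$ and $B=\min\{\sqrt{\ell^2-4},1\}$. Since $2\le\ell\le3$ we have $\ell\le A+B$, and Lemma 2 applies. ∎

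Each value of $k$ requires at most one alternating-path search. If $H$ has $O(m)$ vertices and edges, the motion is therefore computed in $O(m^2)$ time.

### 2.6 The Algorithm

Put $\eta=1/200$. Call an index $i$, and its two terminals, *long* if $|\gamma_i|>\eta$ and *short* otherwise. There are $O(L)$ long indices, so we can afford a constant length for each. We cannot afford this for all short indices. Since $\|s_j-t_j\|\le\eta$ for short $j$,

$$\|s_j-c_z\|\ge3-\eta\qquad\text{for every short }j\text{ and every long terminal }z.\tag{2}$$

Let $P$ and $Q$ be the midpoints of the long starts and the long targets. Join $\bar y\in P$ and $\bar z\in Q$ in a graph $H$ if

- $\|\bar y-\bar z\|\le\sqrt5$, or
- $\|\bar y-\bar z\|\le3$ and $\|c_y-c_z\|\le5/2$.

By Lemma 1(b), $H$ is as required in Lemma 6 and has $O(m)$ edges.

**Lemma 7.** *Every edge of $H$ is a free segment at distance at least 2 from every short start.*

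*Proof.* The vertices have clearance at least $3/2$, and by (2) they are at least $5/2-\eta$ away from short starts. For an edge of the first kind, apply Lemma 2 with $A=B=\sqrt5/2$.

For an edge of the second kind, apply it to the segment $c_yc_z$ with $A=B=5/4$. This segment has clearance at least $3/2$ and is at least $5/2$ away from short starts. The edge lies within distance $1/2$ of it. ∎

Compute a maximum matching $M$ of $H$ and the decomposition (1). The unlabeled motion has six stages.

1. Move the robots at long starts to their midpoints.
2. Move the robots on $P_1$ onto $Q_1$.
3. Vacate $U_P$ and fill $U_Q$, keeping all other occupied positions occupied.
4. Move the robots on $P_2$ onto $Q_2$.
5. For each short $j$, move the robot now at $s_j$ to $t_j$.
6. Move the robots on $Q$ to the corresponding targets.

Stages 1 and 6 are safe by Lemma 1(a). Stages 2 and 4 are given by Lemmas 6 and 7, with $Z=P_2\cup U_P$ and $Z=Q_1\cup U_Q$ respectively. These four stages cost $O(1)$ per long index, hence $O(L)$ in total.

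**Lemma 8.** *Stage 3 can be carried out with total length $O(L)$.*

*Proof.* The union of $M$ with the perfect matching $\{\bar s_i\bar t_i: i\text{ long}\}$ consists of cycles and of vertex-disjoint paths that pair $U_P$ with $U_Q$. We turn each such path, from $\bar y$ to $\bar z$, into a free *relay path* from $y(5/6)$ to $z(5/6)$. It consists of edges of $M$, initial paths $\gamma_i$, and connecting segments inside cores. Each $\gamma_i$ is used at most once, so the number and the total length of the relay paths are $O(L)$.

Let $V=P_2\cup U_P\cup Q_1\cup U_Q$. By (1), $V$ spans no edge of $H$, and so it is $\sqrt5$-separated. Take as anchors the points $z(5/6)$ for $\bar z\in V$, and the points $s_j(2/3)$ for the short starts $s_j$ within distance 5 of a relay path. There are $O(L)$ anchors, all of clearance at least $5/3$. They are $2.1$-separated, and hence sparse:

- Each anchor is within $1/3$ of the corresponding midpoint, so two anchors of the same type are at least $2\sqrt2-2/3$ apart.
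- For a long start and a long target, either the midpoints are more than 3 apart or the centers are more than $5/2$ apart. Their anchors are thus at least $\min\{3-2/3,\ 5/2-1/3\}$ apart.
- For a short start and a long target, (2) gives distance at least $3-\eta-2/3-1/6$.

First move the robots on $V$ simultaneously to their anchors. Relative positions change by at most $2/3$, so Lemma 2 applies with $\delta=2$, $A=1$, $B=0$. By (2) these robots avoid the short starts. Next move the robots at the selected short starts to their anchors. This is safe by Lemma 1(a) and by the third estimate, which holds along the way.

Now apply Lemma 5 to each relay path in turn, with $X$ consisting of the occupied anchors and the destination. Consider a robot left at a short start. It is more than 2 away from the traveling robot. A retracted robot is either in the core of another start or within $5/6$ of the center of a long target. So Lemma 1(a) and (2) rule out a collision with it.

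Finally, move the robots from the anchors back to the short starts and to $V$. The argument for the opening moves applies in reverse, since it did not depend on which vertices of $V$ were occupied. ∎

**Lemma 9.** *Stage 5 can be carried out with total length $O(L)$.*

*Proof.* By Lemma 1(c), the short starts split into singletons and pairs of mates. We treat these groups one at a time, keeping the robot that leaves $s_j$ within $3\eta$ of $s_j$. Robots of different groups then stay at least $2.05-6\eta>2$ apart. They also stay at least $5/2-4\eta$ away from $Q$.

A singleton follows $\gamma_j$. For a pair $i,j$, put $\varepsilon=|\gamma_i|+|\gamma_j|\le2\eta$. The first robot moves to $s_i(\varepsilon)$, which is at least $2+\varepsilon$ away from $s_j$. The second robot can then follow $\gamma_j$.

Next, the first robot moves straight to $t_i(\varepsilon)$, a distance of at most $3\varepsilon$. That point has clearance at least $1+\varepsilon$ and is at least $2+\varepsilon$ away from $t_j$. Since $(\delta+\varepsilon)^2\ge\delta^2+9\varepsilon^2$ for $\delta\in\{1,2\}$, Lemma 2 with $A=0$ and $B=3\varepsilon$ shows that this move avoids the obstacles and the second robot. The first robot then moves to $t_i$, which is safe by Lemma 1(a). The pair travels at most $6\varepsilon$. ∎

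It remains to deal with the labels. Suppose that the unlabeled motion takes the robot placed at $s_k$ to $t_{\pi(k)}$. Let $\beta_k$ be the trajectory of that robot, with the closed loops caused by retractions omitted, followed by $\gamma_{\pi(k)}$ reversed. This is a free path from $s_k$ to $s_{\pi(k)}$, and $\sum_k|\beta_k|=O(L)$.

For each cycle $(k,\pi(k),\dots,\pi^{r-1}(k))$ of $\pi$ with $r\ge2$, apply Corollary 1 to $\beta_k,\beta_{\pi(k)},\dots,\beta_{\pi^{r-2}(k)}$, in this order. Afterwards robot $\pi(k)$ stands at $s_k$ for every $k$. The algorithm outputs these swaps followed by the unlabeled motion.

## 3 General Analysis

We work in the real RAM model, where operations on algebraic objects of constant description complexity take constant time. We use the following parameters:

- $K\ge m$ is the total number of arcs of the initial paths.
- $I$ is the number of times the initial paths enter or leave the open balls of radius 120 around the terminals.
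- $\tau$ is the time needed to compute these events.

Testing every arc against every ball gives $I,\tau=O(mK)$.

**Theorem 1.** *Fix $d\ge2$, and consider $m$ labeled unit-balls among polyhedral obstacles in $\mathbb{R}^d$, with monochromatic revolving areas. A solution exists if and only if $s_i$ and $t_i$ lie in the same component of $\mathcal F$ for every $i$. Given the centers and free initial paths of total length $L$, the algorithm computes a solution of total length $O(L)$ and combinatorial complexity $O(K+I)$, in $O(\tau+m^2+(K+I)\log(K+I))$ time.*

*Proof.* The condition is clearly necessary. If it holds, initial paths exist because $\mathcal F$ is semialgebraic. Section 2.6 then gives a solution of total length $O(L)$.

Listing the terminals near each terminal, computing $M$, and constructing Stages 1, 2, 4 and 6 take $O(m^2)$ time. These stages produce $O(m)$ segments.

Sort the $I$ events and cut the initial paths there into $O(K+I)$ pieces. Each piece is at distance less than 120 from only $O(1)$ terminals, which we list by walking along the paths. Every other piece of a relay path, a link or a swap path is a segment or circular arc of length $O(1)$ near a known terminal. An anchor is within distance 1 of its terminal, and all our retractions have range 108. Hence every piece interacts with $O(1)$ known anchors.

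Using a piece in a relay or a swap therefore creates $O(1)$ cuts, links, detours and moves to anchors, and $O(1)$ retraction arcs. Each portion of an initial path is used at most once in the unlabeled motion and at most twice in the paths $\beta_k$. Each added piece of the unlabeled motion occurs at most once in the paths $\beta_k$. So the remaining work and the output size are $O(K+I)$. ∎

In particular, in every fixed dimension the optimal total length is within a constant factor of the sum of the single-robot distances.

## 4 The Case of Shortest Paths in $\mathbb{R}^2$

We use two facts from [8, Sections 3 and 5], for polygonal obstacles of complexity $n$. First, revolving areas for $O(m)$ positions can be found, if they exist, in $O(n\log^2n+mn)$ time. We apply this separately to the starts and to the targets. Second, a shortest path for one disc can be found in $O(n^2)$ time, and consists of $O(n)$ segments and arcs of unit circles.

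The next lemma is [8, Lemma 6] with a larger radius. We repeat its short argument.

**Lemma 10.** *A shortest path crosses the circles of radius 120 around the terminals $O(n+m)$ times.*

*Proof.* An arc crosses a circle at most twice. If the arc has an endpoint within distance 123 of the terminal, charge the crossings to that endpoint. Each endpoint is charged $O(1)$ times.

Any other crossing is on a segment that extends at least 3 beyond it in both directions. Suppose that two such segments cross the same circle at points $x_1,x_2$ less than 1 apart. Drop a perpendicular from $x_1$ to the second segment. The region swept by a robot along it is covered by the robot at $x_1$ and the region swept along the second segment. So the perpendicular is a free shortcut, of length less than 1, for a subpath of length at least 3. This is impossible, and hence each circle is crossed by $O(1)$ such segments. ∎

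**Theorem 2.** *For $m$ labeled unit-discs with monochromatic revolving areas among polygonal obstacles of complexity $n$, one can compute a solution, or report that none exists, in $O(n^2m+m(m+n)\log(m+n))$ time. The solution has combinatorial complexity $O(nm+m^2)$, and its total length is within a constant factor of the optimum.*

*Proof.* Use shortest paths as the initial paths. Then $L$ is a lower bound on the optimum, $K=O(nm)$, and $I=O(m(n+m))$. The distinct circles have $O(m)$ mutual intersections, so a plane sweep for each path gives $\tau=O(m(m+n)\log(m+n))$. Apply Theorem 1. ∎

## 5 The Case of No Separation

Lemmas 4 and 5 need sparseness only for their length bounds. With more clearance, they also handle placements that are packed arbitrarily tightly. The order used below comes from the cycle lemma of Dvoretzky and Motzkin [5].

**Theorem 3.** *Fix $d\ge2$, and consider $m$ labeled unit-balls among polyhedral obstacles in $\mathbb{R}^d$. Suppose that the starts are 2-separated, the targets are 2-separated, and all terminals have clearance at least $11/3$. A solution exists if and only if $s_i$ and $t_i$ lie in the same component of $\mathcal F$ for every $i$, and it can then be computed in polynomial time.*

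*Proof.* Assume that the condition holds. By Lemma 2, points of clearance at least $5/3$ in different components of $\mathcal F$ are more than $8/3$ apart. We construct an unlabeled motion for one component at a time. The robots of each other component rest on its starts or on its targets, and their positions are included among the anchors in every relay.

Sort the terminals of the component by their first coordinate as $z_1,\dots,z_N$, breaking ties arbitrarily. Let $f(j)$ be the number of targets minus the number of starts among $z_1,\dots,z_j$, so that $f(0)=f(N)=0$. Let $k$ minimize $f$. We process $z_{k+1},\dots,z_N$ in a first round and $z_1,\dots,z_k$ in a second. By the choice of $k$, the processed starts never outnumber the processed targets.

The anchors of the component are the unprocessed starts and the processed targets, shifted along the first coordinate vector $e$. When processing has reached index $j$, the shifts are as follows.

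| | shift $-2e$ | no shift | shift $+2e$ |
|---|---|---|---|
| Round 1 | starts in $z_1,\dots,z_k$ | targets in $z_{k+1},\dots,z_j$ | starts in $z_{j+1},\dots,z_N$ |
| Round 2 | targets in $z_1,\dots,z_j$ | starts in $z_{j+1},\dots,z_k$ | targets in $z_{k+1},\dots,z_N$ |

Each block is a translate of a 2-separated set, and points of different blocks differ by at least 2 in the first coordinate. So the anchors are 2-separated. Each has clearance at least $5/3$ and is joined to its terminal by a free segment.

To begin, translate the two blocks of starts apart, which decreases no distance between them. From then on, all start anchors are occupied. Processing a target adds a vacant anchor. When a start is to be processed, the counting property provides a vacant target anchor. We use Lemma 5 to fill it and vacate the start anchor, which we then discard. Between the rounds we translate all robots of the component by $2e$. At the end all target anchors are occupied, and we undo the two shifts. During all translations the robots keep clearance at least $5/3$, so they avoid the robots of other components.

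The required labeling is obtained beforehand by swaps within components, using Lemma 4 with the starts as anchors. Altogether we perform $O(m)$ relays and swaps. Each needs one single-robot path, which can be found in polynomial time for fixed $d$ [7], and polynomial additional work. ∎

## 6 Conclusions and Further Research

Having revolving areas can be treated as a property of a single placement. Any two placements with this property can be connected, at a constant-factor cost in length, whenever the robots can make their trips individually.

Two questions remain. The first is to find the least clearance for which Theorem 3 holds. It lies between 2, by the tube example, and $11/3$. The second is whether a constant-factor approximation is possible in the setting of Theorem 3, where our retraction moves all the robots.
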